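# How Many Environments Can a Rational Algorithm Learn From?

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning from many environments is worthwhile only if it is more accurate than learning from one. Muandet (2022) showed that a few natural axioms leave single-environment empirical risk minimization as the only internally consistent algorithm. That theorem demands consistency on every risk profile and does not address accuracy. This work determines how much of it survives when $n$ environments are noisy measurements of one common risk on $K$ hypotheses and consistency may fail with probability $\delta$. For Gaussian noise of known covariance, the best algorithm obeying the independence and invariance axioms is, in the worst case, as accurate as a pool of order $1+\delta n/K^3$ environments. For unknown covariance, the order is $1+n\exp(-\Theta(K^2/\delta))$. If the noise is only known to be centered, the number is below $3/2$. Both Gaussian bounds are attained by explicit randomized algorithms. Collective intelligence is therefore compatible with approximate rationality, but the number of environments it requires is polynomial, exponential, or infinite, depending on what is known about the heterogeneity.

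## 1 Introduction

Hospitals, devices, and benchmark tasks often evaluate the same models on scales that cannot be compared. Muandet (2022) formalized learning in this situation by treating an algorithm as a choice correspondence built from a profile of risks. Following Arrow (1950) and Sen (1970), he showed that internal consistency, Pareto Optimality (PO), Independence of Irrelevant Hypotheses (IIH), and Invariance Restriction (IR) force the algorithm to follow one environment. Up to the treatment of ties, it must be empirical risk minimization (ERM) in that environment.

Two of the escapes proposed in that paper are to give up internal consistency and to assume that the environments share some structure. Generalization is left aside. A statistician would try a little of both escapes, assuming a common risk and tolerating inconsistency with small probability. One might expect the impossibility to disappear, since the environments now agree on average.

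This leads to our question: *if consistency may fail with probability $\delta$, how many of its $n$ environments can an algorithm actually use?*

Quantitative versions of Arrow's theorem (Kalai, 2002; Mossel, 2012; Keller, 2012; Mossel et al., 2013) do not answer it. They fix one distribution of profiles, and they exempt rules that are nearly constant under it. An accurate learner is nearly constant under most fixed distributions, because it nearly always returns the truth. The obstruction has to be found by varying the truth.

### 1.1 Our Contributions

- We measure collective intelligence by the *effective number of environments*: the number of comparable environments whose pooled risks would give the same worst-case excess risk in a choice between two hypotheses (Definition 3).

- We bound this number for all randomized algorithms that satisfy IIH and IR and are internally consistent with probability $1-\delta$ (Theorem 1). We then construct algorithms that match the bounds (Theorem 2). For all $n\ge2$, $K\ge3$, and $0<\delta\le1/100$, the answer is as follows.

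| Knowledge of the noise | Best effective number of environments |
|---|---|
| Gaussian, known covariance (worst case) | of order $1+\delta n/K^3$ |
| Gaussian, unknown covariance | of order $1+n\exp(-\Theta(K^2/\delta))$ |
| Centered, otherwise arbitrary | between $1$ and $3/2$ |

- We show that randomization is essential. A deterministic algorithm that improves on ERM by more than a constant factor is, for some common risk, consistent with probability at most $e^{-cK}$ (Corollary 1).

Sections 2 and 3 set up the problem. Section 4 proves the impossibility results and Section 5 gives the algorithms. Section 6 relates them to earlier work, and Section 7 discusses limitations.

## 2 Seeded Algorithmic Choice

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, $\Phi$ is the standard normal distribution function, and $[n]=\{1,\dots,n\}$.

### 2.1 Learning Structure and Axioms

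We use the framework of Muandet (2022). Let $H$ be a class of $K\ge3$ hypotheses. A risk profile is a tuple $\mathbf r=(r_1,\dots,r_n)$ of functions $H\to\mathbb R$, with $n\ge2$. Given $\mathbf r$, an algorithm selects a nonempty subset $\mathbb A_{\mathbf r}(\mathcal F)$ of every nonempty menu $\mathcal F\subseteq H$.

**Definition 1 (Internal consistency).** $\mathbb A_{\mathbf r}$ is *internally consistent* if, whenever $h\in\mathcal G\subseteq\mathcal F$ and $h\in\mathbb A_{\mathbf r}(\mathcal F)$, we have $h\in\mathbb A_{\mathbf r}(\mathcal G)$ (Property $\alpha$) and $\mathbb A_{\mathbf r}(\mathcal G)\subseteq\mathbb A_{\mathbf r}(\mathcal F)$ (Property $\beta$).

The axioms on the map $\mathbf r\mapsto\mathbb A_{\mathbf r}$ are the following.

- **(PO)** If $r_i(f)<r_i(g)$ for every $i$, then $\mathbb A_{\mathbf r}(\{f,g\})=\{f\}$.
- **(IIH)** $\mathbb A_{\mathbf r}(\{f,g\})$ depends only on the values of $\mathbf r$ at $f$ and $g$.
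- **(IR)** Replacing each $r_i$ by $a_i+b_ir_i$, with $b_i>0$, does not change $\mathbb A_{\mathbf r}$.
- **(CI)** There is no $i$ for which $r_i(f)<r_i(g)$ always implies $\mathbb A_{\mathbf r}(\{f,g\})=\{f\}$.

We let the algorithm depend on a random seed $\xi$, which is independent of the profile and shared by all menus. It satisfies an axiom if it does so for every value of the seed.

When both members of a pair are selected, we deploy the one that comes first in a uniformly random order of $H$. We include this order in $\xi$. Write $f\succ g$ if $f$ is deployed from $\{f,g\}$. Then $\succ$ is a tournament, and a *cycle* means a directed triangle in it.

### 2.2 Votes and Cycles

The *vote* of environment $i$ on $(f,g)$ is the sign of $r_i(g)-r_i(f)$. The next lemma is standard (Sen, 1970; Muandet, 2022).

**Lemma 1.** *Fix the seed. Under IIH and IR, the $n$ votes on $(f,g)$ determine whether $f\succ g$. If $\succ$ has a cycle, then $\mathbb A_{\mathbf r}$ is not internally consistent.*

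*Proof.* If two profiles have the same votes on $(f,g)$, positive affine maps make them agree at $f$ and $g$. The first claim follows from IR and IIH.

Now suppose $\mathbb A_{\mathbf r}$ is consistent. Let $\mathcal F$ be a triple and let $f$ be the first element of $\mathbb A_{\mathbf r}(\mathcal F)$ in the tie-breaking order. For any other $g\in\mathcal F$, Property $\alpha$ gives $f\in\mathbb A_{\mathbf r}(\{f,g\})$. If $g$ is also selected from this pair, Property $\beta$ gives $g\in\mathbb A_{\mathbf r}(\mathcal F)$, so $f$ precedes $g$. Thus $f$ beats both other elements. ∎

## 3 Approximately Rational Algorithms

### 3.1 Risk Profile

We assume that the environments measure a common risk $R:H\to\mathbb R$, so that
$$r_i(h)=a_i+b_i\big(R(h)+Z_i(h)\big).\tag{1}$$
The vectors $Z_1,\dots,Z_n\in\mathbb R^H$ are i.i.d. and centered. They account for both sampling error and heterogeneity. The calibrations $a_i$ and $b_i>0$ are arbitrary, and under IR we may take $a_i=0$ and $b_i=1$. *Gaussian noise* means $Z_i\sim N(0,\Sigma)$ with $\Sigma$ positive definite, as in Thurstone (1927).

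**Example 1 (Least squares).** Let the hypotheses be linearly independent vectors of predictions on a fixed design. Environment $i$ observes $y_i=y^*+e_i$, with $e_i$ centered Gaussian, and reports $r_i(h)=\|h-y_i\|^2$. Then (1) holds exactly, with $R(h)=\|h-y^*\|^2$ and $Z_i(h)=-2\langle h,e_i\rangle$. Every $\Sigma$, and every $R$ up to an additive constant, arises in this way.

**Definition 2.** An algorithm is *$\delta$-rational* on a class of noise laws if, for every law in the class and every $R$, the correspondence $\mathbb A_{\mathbf r}$ is internally consistent with probability at least $1-\delta$ over the profile and the seed.

### 3.2 Effective Number of Environments

For Gaussian noise, let $d(f,g)$ be the standard deviation of $Z_1(f)-Z_1(g)$. This is a Euclidean metric on $H$. The *advantage* of $f$ over $g$ is
$$x_{fg}=\frac{R(g)-R(f)}{d(f,g)}.$$
Each environment votes for $f$ independently with probability $\Phi(x_{fg})$. By Lemma 1, an algorithm satisfying IIH and IR has functions $\pi^\xi_{fg}$ such that, for every $R$ and $\Sigma$,
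$$\mathbb P(f\succ g\mid\xi)=\pi^\xi_{fg}(x_{fg}).$$
The votes are distributed as the signs of $n$ independent $N(x_{fg},1)$ variables. The total variation distance between two Gaussian shifts therefore gives
$$|\pi^\xi_{fg}(x)-\pi^\xi_{fg}(x')|\le\sqrt n\,|x-x'|.\tag{2}$$

**Definition 3.** Let $\kappa=\max_{x>0}x\Phi(-x)\approx0.170$. The *regret* and the *effective number of environments* of the algorithm are
$$\rho=\max_{f\ne g}\ \sup_{x>0}\ x\,\mathbb E_\xi\,\pi^\xi_{fg}(-x),\qquad n_{\rm eff}=(\kappa/\rho)^2.$$

Thus $\rho$ is the worst expected excess risk on a menu $\{f,g\}$, in units of $d(f,g)$. Minimizing the average of $N$ identically calibrated risks has worst-case excess risk $\kappa/\sqrt N$ in these units, which explains the normalization. The Neyman–Pearson lemma gives $\pi^\xi_{fg}(-x)+\pi^\xi_{gf}(-x)\ge2\Phi(-x\sqrt n)$. Hence
$$\rho\ge\kappa/\sqrt n,\qquad\text{that is,}\qquad n_{\rm eff}\le n.\tag{3}$$

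### 3.3 Summary

ERM in one environment is always consistent and has $n_{\rm eff}=1$. Pairwise majority satisfies IIH and IR and has $n_{\rm eff}\ge cn$, by Lemma 5 below. The votes therefore retain a constant fraction of the information, and any larger loss is caused by the demand for rationality.

## 4 Limits of Collective Learning

### 4.1 Impossibility Results

**Theorem 1.** *Let $0<\delta\le1/100$, and consider a randomized algorithm satisfying IIH and IR.*

1. *If it is $\delta$-rational for the single noise law $N(0,I)$, then $n_{\rm eff}\le C(1+\delta n/K^3)$.*
2. *If it is $\delta$-rational for all Gaussian noise laws, then $n_{\rm eff}\le C(1+ne^{-cK^2/\delta})$.*
3. *If it is $\delta$-rational for all centered noise laws, then $n_{\rm eff}<3/2$.*

The theorem does not assume PO, monotonicity, or any symmetry among environments or hypotheses. Part 3 is a short consequence of Condorcet's paradox, included for comparison. The substance lies in Parts 1 and 2.

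**Corollary 1.** *Suppose a deterministic algorithm satisfies IIH and IR and has $n_{\rm eff}>C$. Under noise $N(0,I)$, there is an $R$ for which it is internally consistent with probability at most $e^{-cK}$.*

The intuition is as follows. As the advantage of $f$ over $g$ increases, an accurate algorithm must switch from $g$ to $f$ within a window of width $O(\rho)$. Near the switch, it is undecided on an interval of width at least of order $n^{-1/2}$. Two undecided pairs with a common hypothesis produce a cycle with constant probability. The seed can hide where the switches occur, but a random $R$ still hits a given two of them with probability of order $1/(n\rho^2)$. When the covariance is unknown, it is enough to guess the *order of magnitude* of a switching point, and there are only logarithmically many candidates.

### 4.2 Proofs

We first isolate two situations that force a cycle. For a fixed distribution, statements of this kind follow from Mossel et al. (2013). We need constants that are uniform over a family of distributions, so we give a direct proof. It adapts Keller's (2012) idea of comparing forward and reverse hypercontractivity.

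Set $\gamma=2^{-84}$ and $c_0=2^{-116}$.

**Lemma 2.** *There are absolute constants $\eta_0>0$ and $\lambda\in(1,2)$ with the following property. Let the noise on $f,g,h$ be jointly normal. Suppose the three distances are positive and within a factor $\lambda$ of one another, and the three advantages are at most $2\eta_0$ in absolute value. Fix the seed and put*
$$p=\mathbb P(f\succ g),\qquad p'=\mathbb P(f\succ h),\qquad q=\mathbb P(g\succ h).$$
*The triple is a cycle with probability at least $c_0$ in each of the following cases:*

*(a) $p,p'\in[\gamma,2\gamma]$;*

*(b) $q\in[1/4,3/4]$ and $\min(p,p')\le\gamma\le\max(p,p')$.*

*Proof.* Let $(y_i,y_i')_{i\in[n]}$ be i.i.d. pairs of uniform signs with correlation $\theta$, where $|\theta|\le2/5$. For nonnegative $G,G'$, the two-function inequalities of Bonami (1970) and Borell (1982) state that
$$\|G\|_{4/5}\|G'\|_{1/5}\le\mathbb E\,G(y)G'(y')\le\|G\|_{7/5}\|G'\|_{7/5}.$$
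See Mossel et al. (2006) for the left inequality and O'Donnell (2014, Ch. 10) for the right one. For functions with values in $[0,1]$, it follows that
$$(\mathbb EG)^{5/4}(\mathbb EG')^5\le\mathbb E\,G(y)G'(y')\le(\mathbb EG\cdot\mathbb EG')^{5/7}.\tag{4}$$

Consider the votes $v,v'$ of one environment on two different pairs in the triple. Let their means be $m,m'$, and put
$$\theta=\frac{\operatorname{Cov}(v,v')}{(1-|m|)(1-|m'|)}.$$
With equal distances and zero advantages, all six rankings are equally likely and $|\theta|=1/3$. By continuity, we can choose $\eta_0$ and $\lambda$ so that $|\theta|\le2/5$ under our hypotheses.

The law of $(v,v')$ can be generated from uniform signs $(y,y')$ of correlation $\theta$. Draw $v$ and $v'$ conditionally independently, with means $m+(1-|m|)y$ and $m'+(1-|m'|)y'$. Do this in every environment, and let $G$ and $G'$ be conditional probabilities of events. This shows that (4) holds for any two events determined by the votes on two different pairs.

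Let $A=\{f\succ g\}$, $A'=\{f\succ h\}$, and $Q=\{g\succ h\}$. The probability of a cycle equals
$$\mathbb P(A\cap Q)+\mathbb P(A'\cap Q^c)-\mathbb P(A\cap A'),$$
which by (4) is at least
$$p^{5/4}q^5+p'^{\,5/4}(1-q)^5-(pp')^{5/7}.$$
In case (a), this is at least $\gamma^{5/4}/16-4\gamma^{10/7}\ge c_0$. In case (b), with $P=\max(p,p')$, it is at least
$$P^{5/7}\big(2^{-10}P^{15/28}-\gamma^{5/7}\big)\ge2^{-60}(2^{-55}-2^{-60})\ge c_0.\qquad∎$$

The next lemma combines the contributions of many triples.

**Lemma 3.** *Let $\mu>0$, and let $E$ be an event of probability at most $\delta\le1/100$. Suppose that, for a set of seeds of probability at least $1/3$, there is a random variable $X\ge0$ that vanishes outside $E$ and satisfies*
$$\mathbb E[X\mid\xi]\ge c_1\mu,\qquad\operatorname{Var}(X\mid\xi)\le C_1(\mu+\mu^{5/3}).$$
*Then $\mu\le C_2\delta$, where $C_2$ depends only on $c_1$ and $C_1$.*

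*Proof.* Put $C'=C_1/c_1^2$. For the seeds in question, Cauchy–Schwarz gives
$$\mathbb P(E\mid\xi)\ge\frac1{1+C'(\mu^{-1}+\mu^{-1/3})}.$$
Hence $C'(\mu^{-1}+\mu^{-1/3})\ge1/(3\delta)-1\ge1/(4\delta)$, and so $\mu\le\max\{8C'\delta,(8C'\delta)^3\}$. ∎

Call a pair *balanced* for the seed $\xi$ if $\pi^\xi_{fg}(0)\in[1/4,3/4]$. When the covariance is unknown, most seeds must treat equally good hypotheses evenly. This is a probabilistic counterpart of the spread of decisiveness in Sen's proof of Arrow's theorem.

**Lemma 4.** *If the algorithm has finite regret and is $\delta$-rational for all Gaussian noise laws, then each pair is balanced with probability at least $1-12\delta$.*

*Proof.* Write $\bar\pi_{fg}=\pi^\xi_{fg}(0)$, so that $\bar\pi_{gf}=1-\bar\pi_{fg}$. Take distinct $f,g,h$. Let the noise coordinates be independent, with standard deviation $\zeta^2$ at $f$ and $g$ and $1$ elsewhere. Let $R(g)=\zeta$ and $R=0$ elsewhere.

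As $\zeta\to0$, we have $x_{fg}\to\infty$, $x_{fh}=0$, and $x_{gh}\to0$. In particular, $\mathbb P(g\succ f)\le\rho/x_{fg}\to0$.

If $g\succ h$ and $h\succ f$, then either $g\succ f$ or there is a cycle. Thus
$$\big(\pi^\xi_{gh}(x_{gh})-\bar\pi_{fh}\big)_+\le\mathbb P(\text{cycle}\mid\xi)+\mathbb P(g\succ f\mid\xi).$$
Taking expectations and using (2) gives $\mathbb E(\bar\pi_{gh}-\bar\pi_{fh})_+\le\delta$. Exchanging $f$ and $g$, we obtain
$$\mathbb E|\bar\pi_{gh}-\bar\pi_{fh}|=\mathbb E|\bar\pi_{hg}-\bar\pi_{hf}|\le2\delta$$
for all distinct $f,g,h$. Apply this along the chain $\bar\pi_{fg},\bar\pi_{hg},\bar\pi_{hf},\bar\pi_{gf}$ to get $\mathbb E|2\bar\pi_{fg}-1|\le6\delta$. Markov's inequality completes the proof. ∎

*Proof of Theorem 1.* For Parts 1 and 2, put $\eta=100\rho/\gamma$. If $\eta>\eta_0$, then $n_{\rm eff}\le C$ and we are done. So assume $\eta\le\eta_0$. By (3), $\eta\sqrt n\ge1$.

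Call $\{f,g\}$ *accurate* for $\xi$ if both $\pi^\xi_{fg}(-\eta)$ and $\pi^\xi_{gf}(-\eta)$ are at most $\gamma$. By Markov's inequality, each pair is accurate with probability at least $0.98$. We also use another consequence of Markov's inequality:

$(*)$ If each member of a finite family is good with probability at least $5/9$, then with probability at least $1/3$, at least a third of the members are good.

In both parts we draw a random instance independently of the seed. By Lemma 1, the overall probability of a cycle is at most $\delta$.

**Part 1.** Rescale so that $d(f,g)=1$ for all pairs, and let $M=\lceil\eta\sqrt n/\gamma\rceil$.

For an accurate pair, $\pi^\xi_{fg}(-\eta)\le\gamma$ and $\pi^\xi_{fg}(\eta)\ge1-\gamma$. By (2), the function changes by at most $\gamma$ over a step of length $\eta/M$. So there is an integer $k_{fg}\in[-M,M]$, depending on $\xi$, with
$$\pi^\xi_{fg}(k_{fg}\eta/M)\in[\gamma,2\gamma].\tag{5}$$

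Fix an enumeration of $H$. Call a triple $f<g<h$ *good* if $\{f,g\}$ and $\{f,h\}$ are accurate. By $(*)$, a set of seeds of probability at least $1/3$ has at least $cK^3$ good triples. Condition on such a seed.

The random instance is $R(h)=N_h\eta/M$, where the $N_h$ are independent and uniform on $[4M]$. For a good triple $T=(f,g,h)$, let
$$W_T=\{N_g-N_f=k_{fg},\ N_h-N_f=k_{fh}\}.$$
Considering only $M<N_f\le3M$ shows that $\mathbb P(W_T)\ge1/(32M^2)$. Let $X$ count the good triples $T$ for which $W_T$ holds and $T$ is a cycle. By (5) and Lemma 2(a),
$$\mathbb E[X\mid\xi]\ge c\mu,\qquad\mu=K^3/M^2.$$

Disjoint triples contribute independent terms to $X$. Suppose $T$ and $T'$ intersect and their union has $s\in\{3,4,5\}$ elements. Then $W_T\cap W_{T'}$ determines all differences among the corresponding $N_h$, so it has probability at most $M^{-(s-1)}$. Therefore
$$\operatorname{Var}(X\mid\xi)\le C\Big(\frac{K^3}{M^2}+\frac{K^4}{M^3}+\frac{K^5}{M^4}\Big)\le C(\mu+\mu^{3/2}+\mu^{5/3}).$$
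Since $\mu^{3/2}\le\mu+\mu^{5/3}$, Lemma 3 gives $K^3/M^2\le C\delta$. As $M\le C\rho\sqrt n$, we conclude that $n_{\rm eff}\le C\delta n/K^3$.

**Part 2.** Choose $\lfloor K/3\rfloor$ hypotheses $w$ and $\lfloor K/3\rfloor$ pairs $t=\{t_0,t_1\}$, all disjoint. Call $(w,t)$ *good* if the three pairs in $\{w,t_0,t_1\}$ are balanced and the two containing $w$ are accurate. By Lemma 4, this has probability at least $1-0.36-0.04>5/9$. By $(*)$, a set of seeds of probability at least $1/3$ has at least $cK^2$ good choices of $(w,t)$. Condition on such a seed.

Let $x_j=\eta\lambda^{-j}$, and let $J\ge1$ be the least integer with $x_J\le1/(8\sqrt n)$. For good $(w,t)$, consider a sequence that alternates between the two members of $t$:
$$p_j=\pi^\xi_{w,\,t_{j\bmod2}}(-x_j),\qquad j=0,\dots,J.$$
Accuracy gives $p_0\le\gamma$. Balance and (2) give $p_J\ge1/8$. So there is an index $j=j(w,t)\in\{0,\dots,J-1\}$ with
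$$p_j\le\gamma<p_{j+1}.\tag{6}$$

To define the instance, draw $\ell_w\in[J]$, $k_t\in[2J]$, and $o_t\in\{0,1\}$ uniformly and independently.

- Put $R(w)=\eta\lambda^{\ell_w}$ for each $w$, and $R=0$ elsewhere.
- Put $Z(w)=0$ for each $w$.
- Let $Z(t_{o_t})$ and $Z(t_{1-o_t})$ be centered and jointly normal, with standard deviations $\lambda^{k_t}$ and $\lambda^{k_t+1}$. Let their difference have standard deviation $\lambda^{k_t}$, which is possible because $\lambda<2$.
- Make the noise independent across the pairs $t$, and give any remaining hypotheses independent standard normal noise.

Let $E$ be the event that some triple $\{w,t_0,t_1\}$ is a cycle. Our covariance is singular, but adding independent $N(0,\zeta^2)$ noise to every coordinate makes it positive definite. As $\zeta\to0$, the votes within these triples converge almost surely. Hence the unconditional probability of $E$ is still at most $\delta$.

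For good $(w,t)$ and $j=j(w,t)$, let
$$W_{w,t}=\{k_t-\ell_w=j,\ o_t=j\bmod2\}.$$
This event has probability $1/(4J)$. On it, the advantages of $w$ over $t_{j\bmod2}$ and $t_{(j+1)\bmod2}$ are $-x_j$ and $-x_{j+1}$, and the advantage within $t$ is zero. By (6) and Lemma 2(b), the triple is then a cycle with probability at least $c_0$.

Let $X$ count the good $(w,t)$ for which $W_{w,t}$ holds and the triple is a cycle. Then $\mathbb E[X\mid\xi]\ge c\mu$, where now $\mu=K^2/J$. Terms that share neither $w$ nor $t$ are independent. Two events $W$ that share exactly one of them occur together with probability at most $J^{-2}$. Thus
$$\operatorname{Var}(X\mid\xi)\le K^2/J+2K^3/J^2\le\mu+2\mu^{3/2}.$$
Lemma 3 gives $J\ge cK^2/\delta$. Minimality of $J$ gives $\eta\sqrt n>\lambda^{J-1}/8$, so
$$n_{\rm eff}\le Cn\lambda^{-2J}\le Cne^{-cK^2/\delta}.$$

**Part 3.** Let $R=0$. Let the noise on $(f,g,h)$ be uniform over the three cyclic shifts of $(-1,0,1)$, with any centered noise elsewhere. On each of $(f,g)$, $(g,h)$, and $(h,f)$, an environment votes for the first member with probability $2/3$. The votes on any one of these pairs therefore have the same law as under Gaussian noise with advantage $\Phi^{-1}(2/3)>0.43$.

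By a union bound, $f\succ g\succ h\succ f$ has probability at least $1-3\rho/0.43$. Hence $\rho>0.141$. Since $\kappa<0.171$, we get $n_{\rm eff}<3/2$. ∎

*Proof of Corollary 1.* For $C$ large we have $\eta\le\eta_0$. The seed consists only of the tie-breaking order. Fixing this order at most doubles each error probability, so every pair is accurate. Choose $\lfloor K/3\rfloor$ disjoint triples $(f,g,h)$, and choose $R$ so that $x_{fg}$ and $x_{fh}$ take the values in (5) on each of them. By Lemma 2(a), the triples are cycles independently, each with probability at least $c_0$. ∎

### 4.3 Summary

A $\delta$-rational algorithm needs of order $K^3/\delta$ environments before it can improve on ERM by a large factor, even under isotropic noise. If it must remain $\delta$-rational for every covariance, it needs $\exp(\Omega(K^2/\delta))$.

## 5 Possibility of Collective Intelligence

### 5.1 Two Optimal Algorithms

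**Theorem 2.** *Let $0<\delta\le1/100$.*

1. *For every positive definite $\Sigma$, there is an algorithm that is $\delta$-rational for $N(0,\Sigma)$ and has $n_{\rm eff}\ge c(1+\delta n/K^3)$.*
2. *There is an algorithm that is $\delta$-rational for all Gaussian noise laws and has $n_{\rm eff}\ge c(1+ne^{-300K^2/\delta})$.*

*Both algorithms satisfy PO, IIH, and IR. They also satisfy CI, except in the range of small $n$, where the bound is of constant order and we use ERM.*

Let $\hat p_{fg}$ be the fraction of environments that vote for $f$ over $g$, with ties counted as one half.

**Algorithm I (a simulated environment sets the quotas).** Let $\varepsilon^2=C_*K^3/(\delta n)$, where $C_*$ is a large absolute constant. Draw $Z_0\sim N(0,\Sigma)$ as the seed, and put
$$\tau_{fg}=\varepsilon\,\frac{Z_0(g)-Z_0(f)}{d(f,g)}.$$
Declare $f\succ g$ if $\hat p_{fg}>\Phi(\tau_{fg})$.

**Algorithm II (one environment decides unless overruled).** Let
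$$\Lambda=100K^2/\delta,\qquad s_0=10K/\sqrt{\delta n},\qquad s_1=s_0e^\Lambda.$$
Draw a seed $S$ with $\log S$ uniform on $[\log s_0,\log s_1]$. Declare $f\succ g$ if $\hat p_{fg}>\Phi(S)$. If neither member of a pair exceeds this quota, follow environment 1.

Any remaining ties are resolved by a fixed order. On a general menu, both algorithms select the hypotheses with the most pairwise wins within that menu. If there is no cycle, $\succ$ is a linear order and the algorithm selects its top element from each menu, so it is internally consistent.

Both algorithms depend only on votes, which gives IIH and IR. Their quotas lie in $(0,1)$, which gives PO. Algorithm I treats the environments symmetrically, so it satisfies CI. We use Algorithm II only when $s_1\le\delta/K^2$. In that range any $n-1$ environments exceed the quota, so it also satisfies CI.

### 5.2 Proofs

**Lemma 5.** *If $x>0$ and $n\hat p\sim\mathrm{Bin}(n,\Phi(x))$, then $x\,\mathbb P(\hat p\le\Phi(x/2))\le16/\sqrt n$.*

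*Proof.* We have $\mathbb E|\hat p-\Phi(x)|\le\sqrt{\Phi(-x)/n}\le e^{-x^2/4}/\sqrt n$. Integrating the normal density over $[x/2,2x/3]$ gives
$$\Phi(x)-\Phi(x/2)\ge\frac{x\,e^{-2x^2/9}}{6\sqrt{2\pi}}.$$
Now apply Markov's inequality. ∎

For Algorithm I, the seeds that make a given triple a cycle form a random region in a plane. The next lemma bounds its area uniformly over the shape of the triple, including nearly collinear shapes.

**Lemma 6.** *Let $u,u'\in\mathbb R^2$ be unit vectors at angle $\theta\in(0,\pi/2)$. Let $\nu\in[1/2,1]$ satisfy $\omega:=\|u'-\nu u\|\le\sqrt2\sin\theta$. Fix $x,x'\in\mathbb R$. Among $n$ independent standard normal vectors $G_i\in\mathbb R^2$, let $\hat p$ and $\hat p'$ be the fractions with $\langle u,G_i\rangle<x$ and $\langle u',G_i\rangle<x'$, respectively. Writing $\tau=\langle u,t\rangle$ and $\tau'=\langle u',t\rangle$, define*
$$\mathcal T=\{t\in\mathbb R^2:\ \hat p<\Phi(\tau),\ \ \hat p'>\Phi(\tau'),\ \ x'-\tau'\le\nu(x-\tau)\}.$$
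*For every $m\ge1$, the set $\mathcal T_m=\mathcal T\cap\{\|t\|\le m\}$ has expected area at most $e^{Cm^2}/n$.*

*Proof.* We write $L$ for any quantity bounded by $e^{Cm^2}$. Note that $\sin\theta\le\omega$ and $1-\nu\le\omega$.

*Reduction to bounded $x,x'$.* If $x>m+1$, then $\mathcal T_m$ is empty unless $\hat p<\Phi(m)$. This has probability at most $L/n$ by Chebyshev's inequality, which proves the claim in that case. The case $x'<-m-1$ is the same. Otherwise, if $\mathcal T_m$ is nonempty, its third defining inequality gives $x'\le3m+1$ and $x\ge-5m-2$. We may therefore assume $|x|,|x'|\le7m$.

*A variance bound.* Let $\psi$ equal $\Phi^{-1}$ on $[\Phi(-7m),\Phi(7m)]$, and extend it linearly with matching slopes. Then $\psi$ is increasing, and both $\psi$ and its derivative $\dot\psi$ are $L$-Lipschitz. Put $p=\Phi(x)$, $p'=\Phi(x')$, and
$$e=\psi(\hat p)-x,\qquad e'=\psi(\hat p')-x',\qquad D=e'-\nu e,\qquad z=x'-\nu x.$$

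Let $\chi$ be the probability that exactly one of $\langle u,G_1\rangle<x$ and $\langle u',G_1\rangle<x'$ holds. The two projections can be written as $A\cos(\theta/2)\pm B\sin(\theta/2)$, with $A,B$ independent standard normals. Conditioning on $B$ shows that they lie on opposite sides of $x$ with probability at most $\tan(\theta/2)\le\sin\theta$. Hence
$$\chi\le\sin\theta+|x-x'|\le8m\omega+|z|.$$

The identity $\psi(b)-\psi(a)=(b-a)\int_0^1\dot\psi(a+s(b-a))\,ds$ gives
$$|e'-e|\le L\,|(\hat p'-\hat p)-(p'-p)|+L\,|p'-p|\,\big(|\hat p-p|+|\hat p'-p'|\big).$$
Since $\operatorname{Var}(\hat p'-\hat p)\le\chi/n$ and $|p'-p|\le\chi$, we get $\mathbb E(e'-e)^2\le L\chi/n$. Also $\mathbb Ee^2\le L/n$ and $D=(e'-e)+(1-\nu)e$. Therefore
$$\mathbb ED^2\le L(\omega+|z|)/n.\tag{7}$$

*The area.* For $t\in\mathcal T_m$, put $\sigma=\tau'-\nu\tau$. The defining inequalities say that $\tau>x+e$, $\tau'<x'+e'$, and $\sigma\ge z$. They imply $D>0$ and
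$$z\le\sigma<z+D,\qquad x+e<\tau<x+e+2D.\tag{8}$$
The map $t\mapsto(\tau,\sigma)$ multiplies areas by $\sin\theta$. So the area of $\mathcal T_m$ is at most $2D^2/\sin\theta\le3D^2/\omega$. If $|z|\le2m\omega$, then (7) finishes the proof.

If $|z|>2m\omega$, then $|\sigma|\le m\omega<|z|/2$. By (8), $\mathcal T_m$ is empty unless $D>|z|/2$. In that event it lies in a strip of width $2D$ within a disc of radius $m$, so its area is at most $4mD\le8mD^2/|z|$. Again (7) finishes the proof. ∎

For Algorithm II, we must avoid a union bound over $K^3$ triples. Instead we show that, on a logarithmic axis, the noise and the risk each occupy only $O(K)$ relevant scales.

Call $u>0$ *tangled* if there are distinct $f,g,h$ such that $Z_1(h)$ lies between $Z_1(f)$ and $Z_1(g)$, and
$$d(f,g)<2u,\qquad u\le d(f,h)+d(g,h).$$

**Lemma 7.** *(a) For every Gaussian noise law, $\int_0^\infty\mathbb P(u\text{ is tangled})\,du/u\le12K$.*

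*(b) For every $R$, at most $4K$ intervals $[2^k,2^{k+1})$, $k\in\mathbb Z$, contain a gap $|R(f)-R(g)|$.*

*Proof.* (a) Take a minimum spanning tree of $(H,d)$, with edge lengths $\ell_e$. The distance between two points is at least the length of every edge on the tree path joining them. Put
$$V(u)=\sum_e\min(\ell_e/u,\ u/\ell_e)^{1/3}.$$
Then $\int_0^\infty V(u)\,du/u=6(K-1)$. It is enough to prove $\mathbb P(u\text{ is tangled})\le2V(u)$, and we may assume $V=V(u)<1/2$.

Every edge is then either *short*, with $\ell_e<u/8$, or *long*, with $\ell_e>8u$. The short edges have total length at most $uV^3<u/8$. Call the components that they span, including isolated points, *clusters*. Distances are below $u/8$ within a cluster and above $8u$ between clusters. Choose one representative from each cluster.

Let $Q$ be the sum of the absolute increments of $Z_1$ along the short edges. Then $\mathbb EQ\le uV^3$, so $\mathbb P(Q>u)\le V^3$.

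Suppose $f,g,h$ witness that $u$ is tangled. Then $f$ and $g$ lie in one cluster, with representative $a$, and $h$ lies in another, with representative $b$. Since $Z_1(h)$ is between $Z_1(f)$ and $Z_1(g)$,
$$|Z_1(a)-Z_1(b)|\le\max_{v\in\{f,g\}}|Z_1(a)-Z_1(v)|+|Z_1(h)-Z_1(b)|\le Q.$$
For fixed representatives, $\mathbb P(|Z_1(a)-Z_1(b)|\le u)\le u/d(a,b)$. Thus
$$\mathbb P(u\text{ is tangled})\le V^3+\sum_{\{a,b\}}\frac u{d(a,b)}.$$

Add the long edges in increasing order of length, $\ell_{(1)}\le\ell_{(2)}\le\cdots$. The $i$-th edge joins two groups of at most $i$ clusters each. It therefore connects at most $i^2$ new pairs of representatives, all at distance at least $\ell_{(i)}$. The numbers $y_i=(u/\ell_{(i)})^{1/3}$ are nonincreasing and sum to at most $V$, so $iy_i\le V$. The last sum is thus at most $\sum_ii^2y_i^3\le V^3$. This gives $\mathbb P(u\text{ is tangled})\le2V^3\le2V$.

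(b) Let $\Delta_1,\Delta_2,\dots$ be the positive spacings between consecutive values of $R$. There are fewer than $K$ of them. A gap in $[2^k,2^{k+1})$ is a sum of spacings smaller than $2^{k+1}$, so its presence implies
$$\sum_i2^{-k}\Delta_i\,\mathbf 1[\Delta_i<2^{k+1}]\ge1.$$
When the left side is summed over all $k$, each spacing contributes less than $4$. ∎

*Proof of Theorem 2.* **Part 1.** Let $\varepsilon_0$ be a small absolute constant. If $\varepsilon>\varepsilon_0$, then $\delta n/K^3$ is bounded and ERM suffices. Otherwise we use Algorithm I.

*Accuracy.* If $x_{fg}=x>0$, an error requires $\tau_{fg}>x/2$ or $\hat p_{fg}\le\Phi(x/2)$. Since $\tau_{fg}\sim N(0,\varepsilon^2)$, Lemma 5 gives $\rho\le2\kappa\varepsilon+16/\sqrt n\le C\varepsilon$. This is the required bound on $n_{\rm eff}$.

*Rationality.* Fix a triple, labelled so that $d(f,h)$ is its largest distance. We bound the probability of $f\succ g\succ h\succ f$. The opposite cycle is handled by exchanging $f$ and $h$.

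Index the ordered pairs $(f,h),(f,g),(g,h)$ by $0,1,2$. Draw the triple in the plane as a triangle with side lengths $d_j$. It is nondegenerate because $\Sigma$ is positive definite. Let $u_j$ be the unit vector along side $j$, so that
$$d_0u_0=d_1u_1+d_2u_2,\qquad d_0x_0=d_1x_1+d_2x_2.$$
Jointly in law, $\tau_j=\langle u_j,t\rangle$ with $t\sim N(0,\varepsilon^2I_2)$, and $\hat p_j$ is the fraction of $i$ with $\langle u_j,G_i\rangle<x_j$. Here the $G_i$ are standard normal and independent of $t$.

Put $\nu=d_0/(d_1+d_2)\in[1/2,1)$. Then $\nu(x_0-\tau_0)$ is a convex combination of $x_1-\tau_1$ and $x_2-\tau_2$. Almost surely, the cycle therefore implies that for some $j\in\{1,2\}$,
$$\hat p_0<\Phi(\tau_0),\qquad\hat p_j>\Phi(\tau_j),\qquad x_j-\tau_j\le\nu(x_0-\tau_0).\tag{9}$$

To check the hypothesis of Lemma 6, choose coordinates with
$$u_0=(1,0),\qquad u_1=(\cos\theta_1,\sin\theta_1),\qquad u_2=(\cos\theta_2,-\sin\theta_2).$$
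Both angles are acute, because they adjoin the longest side. Each vector $u_j-\nu u_0$ is a multiple of $u_1-u_2$, and $|\cos\theta_1-\cos\theta_2|\le\sin\theta_1+\sin\theta_2$. So its first coordinate is no larger than its second in absolute value, and $\|u_j-\nu u_0\|\le\sqrt2\sin\theta_j$.

Split the plane into the annuli $m-1\le\|t\|<m$. By Lemma 6, the probability of (9) is at most
$$\sum_{m\ge1}\frac{e^{-(m-1)^2/(2\varepsilon^2)}}{2\pi\varepsilon^2}\cdot\frac{e^{Cm^2}}n\le\frac{C'}{n\varepsilon^2},$$
provided $\varepsilon_0$ is small enough. Summing over $j$, orientations, and triples bounds the probability of any cycle by $C'K^3/(n\varepsilon^2)$. This is at most $\delta$ if $C_*\ge C'$.

**Part 2.** If $s_1>\delta/K^2$, then $n<100(K^2/\delta)^3e^{2\Lambda}\le e^{3\Lambda}$ and ERM suffices. Otherwise we use Algorithm II.

*Accuracy.* At advantage $x>2s_1$, an error requires $\hat p\le\Phi(x/2)$. By Lemma 5, $\rho\le\max(2s_1,16/\sqrt n)=2s_1$. Hence $n_{\rm eff}\ge1$, and also
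$$n_{\rm eff}\ge\frac{\kappa^2ne^{-2\Lambda}}{4\Lambda}\ge cne^{-3\Lambda}.$$

*Rationality.* Call a pair *strong* if $|x_{fg}|>S$ and *weak* otherwise. Define an ideal tournament in which a strong pair is won by the smaller $R$ and a weak pair by the smaller $Z_1$. Consider three events.

- All pairs satisfy $|\hat p_{fg}-\Phi(x_{fg})|<s_0/10$. By Chebyshev's inequality, this fails with probability at most $\delta/8$.
- No $|x_{fg}|$ lies in $[S/2,2S]$. This fails with probability at most $\binom K2(\log4)/\Lambda\le\delta/100$.
- On all pairs with $|x_{fg}|\le s_1$, the functions $r_1$ and $Z_1$ give the same order. This fails with probability at most $\binom K2s_1/\sqrt{2\pi}\le\delta/5$.

Since $S\le1/2$, both $\Phi(2S)-\Phi(S)$ and $\Phi(S)-\Phi(S/2)$ exceed $s_0/10$. When all three events hold, $\succ$ therefore equals the ideal tournament.

A cycle in the ideal tournament must contain a strong pair. It cannot contain two: if $f$ beats $g$ and $g$ beats $h$ on strong pairs, then
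$$R(h)-R(f)>S\big(d(f,g)+d(g,h)\big)\ge S\,d(f,h),$$
so $f$ beats $h$. Thus a cycle has exactly one strong pair $\{f,g\}$, and its third member $h$ has $Z_1(h)$ between $Z_1(f)$ and $Z_1(g)$. Since the other two pairs are weak,
$$d(f,g)<\frac{|R(f)-R(g)|}S\le d(f,h)+d(g,h).$$
If $|R(f)-R(g)|\in[2^k,2^{k+1})$, it follows that $2^k/S$ is tangled.

The seed $S$ is independent of $Z_1$. By Lemma 7(a), $2^k/S$ is tangled with probability at most $12K/\Lambda$ for each fixed $k$. By Lemma 7(b), at most $4K$ values of $k$ are relevant. The ideal tournament therefore has a cycle with probability at most $48K^2/\Lambda=0.48\,\delta$. Adding the three failure probabilities above gives a total below $\delta$. ∎

### 5.3 Summary

Both algorithms use the seed to hide the points at which their comparisons switch. With a known covariance, a cycle requires a coincidence in two coordinates, so the cost is linear in $1/\delta$. With an unknown covariance, a coincidence of scales is enough, and the cost is exponential.

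## 6 Practical Implications

### 6.1 Social Choice Theory

The closest results are the quantitative Arrow theorems. Kalai (2002) treated balanced rules, Mossel (2012) removed balance, and Keller (2012) found the essentially optimal dependence on the distance from the transitive rules. Mossel et al. (2013) allowed any fixed voter distribution of full support. Koehler and Mossel (2020) studied correlated voters, and Filmus (2026) proved analogues for other aggregation problems.

These theorems describe nearly consistent rules under one distribution, and our Lemma 2 belongs to that line of work. The new step is to require one rule to be both accurate and nearly consistent over a statistical family, and to find the optimal trade-off. Algorithm I shows that the two questions differ. It is symmetric in the environments, satisfies IIH, and is transitive with probability $1-\delta$ for every $R$, including $R=0$ under isotropic noise, where the rankings are uniform.

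The tension between consistency and tracking the truth is also studied in epistemic social choice. List and Goodin (2001) examined majority cycles among voters who track the truth, and Dietrich and List (2026) treat consistency and truth-tracking for general judgments. We know of no earlier minimax rates linking the two requirements under Arrow's independence condition.

### 6.2 Replicable Learning

Shared random thresholds, and lower bounds that locate a point where a test is undecided, are familiar from replicable learning (Impagliazzo et al., 2022; Hopkins et al., 2024; Aamand et al., 2025). We borrow both ideas. Replicability asks two runs on independent data to agree, and for a single test its cost is quadratic in the inverse failure probability. Rationality asks different comparisons on the same data to be compatible. Theorems 1 and 2 show that its cost can be linear or exponential in $1/\delta$.

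### 6.3 Multi-source and Federated Learning

Pairwise majority across blocks of data underlies median-of-means tournaments (Lugosi and Mendelson, 2020), which learn well without requiring a transitive tournament. Our results quantify what such methods gain by tolerating cycles. A federation that compares models only through the pairwise votes of its members can use a constant fraction of them. If it also promises consistent comparisons with high probability, it loses a factor of order $K^3/\delta$ in the worst case, even with a perfect model of the noise.

## 7 Discussion and Conclusion

We have determined how far the impossibility of collective intelligence extends to approximately rational algorithms with a common target. It survives without Pareto Optimality, and it allows only a constant gain over ERM until $n$ is of order $K^3/\delta$ for known isotropic noise, or $\exp(\Theta(K^2/\delta))$ for unknown Gaussian noise. It cannot be extended beyond these thresholds, where explicit algorithms satisfy all four axioms and have $n_{\rm eff}$ growing linearly in $n$.

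Several limitations remain. First, the constants in Parts 1 and 2 of Theorem 1 are very poor, and the exponential bounds match only up to the constant in the exponent. Second, $n_{\rm eff}$ measures accuracy on pairs. The impossibility results therefore apply to any guarantee that covers all menus, but we have not optimized excess risk on larger menus. Third, the instances behind the exponential bound have noise levels spread over many scales, and well-conditioned covariances may permit a better dependence on $K$. Finally, we require IIH and IR for every seed. Requiring them only in distribution is a weaker condition that our impossibility results do not cover.

## References

Aamand, A., Aliakbarpour, M., Chen, J. Y., Narayanan, S., and Silwal, S. (2025). On the structure of replicable hypothesis testers. arXiv:2507.02842.

Arrow, K. J. (1950). A difficulty in the concept of social welfare. *Journal of Political Economy*, 58.

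Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 180.

Dietrich, F. and List, C. (2026). Collective intelligence through aggregation. *Philosophical Transactions of the Royal Society B*, 381. arXiv:2610.06652.

Filmus, Y. (2026). Classification aggregation: a quantitative impossibility theorem. arXiv:2605.17136.

Hopkins, M., Impagliazzo, R., Kane, D., Liu, S., and Ye, C. (2024). Replicability in high dimensional statistics. arXiv:2406.02628.

Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. (2022). Reproducibility in learning. *STOC*.

Kalai, G. (2002). A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. *Advances in Applied Mathematics*, 29.

Keller, N. (2012). A tight quantitative version of Arrow's impossibility theorem. *Journal of the European Mathematical Society*, 14.

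Koehler, F. and Mossel, E. (2020). A phase transition in Arrow's theorem. arXiv:2004.12580.

List, C. and Goodin, R. E. (2001). Epistemic democracy: generalizing the Condorcet jury theorem. *Journal of Political Philosophy*, 9.

Lugosi, G. and Mendelson, S. (2020). Risk minimization by median-of-means tournaments. *Journal of the European Mathematical Society*, 22.

Mossel, E. (2012). A quantitative Arrow theorem. *Probability Theory and Related Fields*, 154.

Mossel, E., O'Donnell, R., Regev, O., Steif, J. E., and Sudakov, B. (2006). Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel Journal of Mathematics*, 154.

Mossel, E., Oleszkiewicz, K., and Sen, A. (2013). On reverse hypercontractivity. *Geometric and Functional Analysis*, 23.

Muandet, K. (2022). (Im)possibility of collective intelligence. arXiv:2206.02786.

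O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Sen, A. K. (1970). *Collective Choice and Social Welfare*. Holden-Day.

Thurstone, L. L. (1927). A law of comparative judgment. *Psychological Review*, 34.
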